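\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfz}{\mathbf{0}}
\newcommand{\spac}{\F_q^{\bfn\times\bfm}}
\newcommand{\Mat}{\F_q^{n\times m}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\Bil}{\operatorname{Bil}}
\newcommand{\Aq}{A(q,\bfn,\bfm,d)}
\newcommand{\SDP}{\mathrm{SDP}(q,\bfn,\bfm,d)}
\newcommand{\cQ}{\mathcal{Q}}

\title{A power saving over the semidefinite and linear programming bounds for some low-rate sum-rank-metric codes over large fields}
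\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abiad, Khramova, Polak and Zullo recently introduced a semidefinite programming (SDP) bound on the size of a sum-rank-metric code. It is always at least as strong as the Delsarte linear programming (LP) bound.

We prove a closed-form bound for codes, linear or not, with $t$ blocks of size $n\times m$, where $m\ge n\ge3$, and minimum distance $nt-h$, where $t\ge 20hq^{m-2}$. We also construct large feasible solutions of the SDP. If $h$ and $\kappa=q^{m-1}h/t$ are sufficiently large and $\kappa\le q^{1/3}$, the new bound is at most the SDP bound raised to the power $1-1/m+\varepsilon$. For $3\times3$ blocks this power is $2/3+\varepsilon$. Over every sufficiently large field, the improvement is therefore exponential in $t$ on an interval of relative distances. For square blocks with $20hq^{n-4/3}\le t\le q^n$, we show that the maximum size of a code lies between $q^{h+1}$ and $(6q)^{h+n}$.
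\end{abstract}

\section{Introduction}

A word in the sum-rank metric is a tuple of matrices over a finite field, and its weight is the sum of their ranks. The Hamming metric and the rank metric are the two extreme cases. The general case is used in multishot network coding, distributed storage and space-time coding; see \cite{MSK}. The basic extremal problem is to estimate the largest size $\Aq$ of a code with minimum distance at least $d$.

For at most $q-1$ blocks of equal size, linearized Reed--Solomon codes attain the Singleton bound \cite{MP}. Much less is known when there are many blocks. Byrne, Gluesing-Luerssen and Ravagnani \cite{BGR} obtained analogues of the classical coding bounds and of their asymptotic forms; see also \cite{OPB}. Bounds derived from covering codes appear in \cite{Liu}. Algebraic graph theory has provided the Ratio-type bound \cite{AKR} and a sum-rank version \cite{AGKP} of Delsarte's linear program \cite{Del73}.

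The work closest to ours is that of Abiad, Khramova, Polak and Zullo \cite{AKPZ}. Following Schrijver \cite{S05}, they defined a three-point semidefinite program and proved that its optimum $\SDP$ lies between $\Aq$ and the Delsarte bound. Their computations show strict improvements in spaces with at most $2000$ elements. They ask for a better understanding of the gaps between the bounds.

In this paper we improve their bound by a power, in a range of parameters at low rate. Let all $t$ blocks have size $n\times m$ with $m\ge n\ge3$, and write
\begin{equation}\label{eq:par}
h=nt-d\ge1,\qquad \kappa=\frac{q^{m-1}h}{t}.
\end{equation}
We prove the following, without any linearity assumption.
\begin{itemize}
\item We give a closed-form upper bound valid for every $q$ whenever $\kappa\le q/20$ (Theorem~\ref{thm:upper}). For $\kappa\le q^{1/3}/20$ it reads
\[
\Aq\le(32q^{m-1})^{(h+n)/(n-1)}.
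\]
\item We bound the optimum of the SDP from below (Theorem~\ref{thm:lower}). It follows that
\[
\Aq\le\SDP^{1-1/m+\varepsilon}
\]
when $\kappa\le q^{1/3}$ and both $h$ and $\kappa$ are large in terms of $n,m,\varepsilon$ (Theorem~\ref{thm:main}). These conditions force $q$ to be large. For fixed large $q$ they cover an interval of relative distances, on which the asymptotic rate bound drops by a constant factor (Corollary~\ref{cor:rate}).
\item For square blocks with $20hq^{n-4/3}\le t\le q^n$, the new bound has the correct exponent: $\Aq=q^{(1+o(1))h}$ as $q,h\to\infty$ (Corollary~\ref{cor:sharp}).
\end{itemize}

The upper bound is proved by repeated shortening, as in the classical argument of Plotkin \cite{Pl}. The new ingredient is that, if almost all differences in a block have full rank, then many codewords take their value in one point or in one clique of that block. We prove this by counting stars in the manner of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. Lower bounds on the optimum of Delsarte's program for binary codes were studied by Samorodnitsky \cite{Sam} and recently by Salmon \cite{Sal1,Sal2}. Our feasible solution is built directly and does not use their results.

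\paragraph{Structure of the paper.}
Section~\ref{sec:pre} fixes the notation and states the known results we need. The new bound is proved in Section~\ref{sec:upper}, and the lower bound on the SDP in Section~\ref{sec:lower}. The two are compared in Section~\ref{sec:comp}. Section~\ref{sec:end} lists the cases left open.

\section{Preliminaries and existing bounds}\label{sec:pre}

Throughout, $q$ is a prime power, $m\ge n\ge3$, and $\bfn=(n,\dots,n)$ and $\bfm=(m,\dots,m)$ have length $t$. The numbers $h$ and $\kappa$ are as in \eqref{eq:par}. We write $[t]=\{1,\dots,t\}$ and $[k]_q=(q^k-1)/(q-1)$. The identity and all-ones matrices are $I$ and $J$.

\subsection{Sum-rank-metric codes}

\begin{definition}
The \textbf{sum-rank} of $X=(X_1,\dots,X_t)\in\spac=(\Mat)^t$ is $\srk(X)=\sum_i\rk(X_i)$. A \textbf{code} of minimum distance at least $d$ is a non-empty set $C\subseteq\spac$ with $\srk(X-Y)\ge d$ for all distinct $X,Y\in C$. The largest size of such a code is $\Aq$.
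\end{definition}

In terms of $h$, the distance condition says that distinct codewords satisfy
\begin{equation}\label{eq:corank}
\sum_{i=1}^t\bigl(n-\rk(X_i-Y_i)\bigr)\le h.
\end{equation}

\subsection{The bilinear forms graph}

The graph $\Bil_q(n,m)$ has vertex set $\Mat$, and $X,Y$ are adjacent when $\rk(X-Y)=1$. Its graph distance is the rank distance. Let $A_k$ be its distance-$k$ matrix. Let $E_0,\dots,E_n$ be its primitive idempotents, which are real positive semidefinite matrices with sum $I$ and with $E_0=q^{-nm}J$. We need the eigenvalues of $A_1$ and $A_n$.

\begin{lemma}[\cite{Del78}; see also {\cite[Section 9.5]{BCN}}]\label{l:eig}
With the standard ordering of the idempotents, $A_k=\sum_{u=0}^nP_k(u)E_u$, where
\[
P_1(u)=q^m[n-u]_q-[n]_q,\qquad
\frac{P_n(u)}{P_n(0)}=\frac{(-1)^u}{\prod_{i=0}^{u-1}(q^{m-i}-1)},
\]
and $P_k(0)$ is the number of matrices of rank $k$.
\end{lemma}

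\subsection{The Schrijver-type SDP bound}

Following \cite[Section 4.1]{AKPZ}, let $\SDP$ be the optimum of the program below, where $M$ is a real symmetric matrix indexed by $\spac$.
\begin{equation}\label{eq:sdp}
\boxed{
\begin{array}{ll}
\text{maximize}&\operatorname{tr}(M)\\
\text{subject to}&M_{\bfz,\bfz}=1,\quad M_{\bfz,X}=M_{X,X}\ \text{ for all }X,\\
&M_{X,Y}=0\ \text{ if two distinct elements of }\{\bfz,X,Y\}\\
&\phantom{M_{X,Y}=0\ \ }\text{are at distance less than }d,\\
&M\text{ is entrywise nonnegative and positive semidefinite.}
\end{array}}
\end{equation}
Let $D(q,\bfn,\bfm,d)$ denote the Delsarte LP bound of \cite{AGKP}.

\begin{theorem}[{\cite[Propositions 4.1 and 4.2]{AKPZ}}]
For all parameters,
\[
\Aq\le\SDP\le D(q,\bfn,\bfm,d).
\]
\end{theorem}

The Delsarte bound is in turn at most the Lov\'asz theta bound \cite{S79}, which is at most the Ratio-type bound \cite{Fiol}. An improvement on $\SDP$ is thus an improvement on all four bounds.

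\section{A shortening bound for sum-rank-metric codes}\label{sec:upper}

We first study common neighbours in $\Bil_q(n,m)$. We then prove a concentration property for distributions on one block, and apply it repeatedly to a code.

\subsection{Common neighbours in the bilinear forms graph}

For $X,Y\in\Mat$ at distance $2$, put
\[
\cQ(X,Y)=X+\{Z:\ \col(Z)\subseteq\col(Y-X),\ \row(Z)\subseteq\row(Y-X)\},
\]
where $\col$ and $\row$ denote the column and row spaces. There is an affine isometry from $\cQ(X,Y)$ onto $\F_q^{2\times2}$. If $X',Y'\in\cQ(X,Y)$ are at distance $2$, then $\cQ(X',Y')=\cQ(X,Y)$.

Every common neighbour $Z$ of $X$ and $Y$ lies in $\cQ(X,Y)$. Indeed, $\col(Y-X)\subseteq\col(Z-X)+\col(Y-Z)$, with equality by dimension, and the same holds for rows.

\begin{lemma}\label{l:common}
The following hold in $\Bil_q(n,m)$.
\begin{itemize}
\item[(i)] If $X$ and $Y$ are adjacent, then $Y$ and the common neighbours of $X$ and $Y$ lie in a union of two cliques.
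\item[(ii)] Three vertices that are pairwise at distance $2$ have at most $q+1$ common neighbours, and these are pairwise at distance $2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Translate so that $X=0$. Two rank-one matrices with different column spaces and different row spaces are at distance $2$. Hence the cliques $\{Z:\col(Z)\subseteq\col(Y)\}$ and $\{Z:\row(Z)\subseteq\row(Y)\}$ suffice.

(ii) Let the vertices be $Y_1=0,Y_2,Y_3$. They cannot be covered by two cliques, so by (i) no two of their common neighbours are adjacent. The common neighbours therefore have distinct column spaces. Each of these is one of the $q+1$ one-dimensional subspaces of $\col(Y_2)$.
\end{proof}

The next lemma is a matrix form of the classical fact that a line meeting three lines of a regulus meets all of them.

\begin{lemma}\label{l:regulus}
Let $Y_1,Y_2,Y_3$ be pairwise at distance $2$, and let $T$ be the set of their common neighbours. Then at most $q+1$ vertices have three or more neighbours in $T$.
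\end{lemma}

\begin{proof}
We may assume $|T|\ge3$. The set $T$ lies in $\cQ=\cQ(Y_1,Y_2)$, and its elements are pairwise at distance $2$. So every vertex with two neighbours in $T$ lies in $\cQ$; in particular $Y_3\in\cQ$. Identify $\cQ$ with $\F_q^{2\times2}$ so that $Y_1=0$.

Three points of $\cQ$ that are pairwise at distance $2$ and have a common neighbour $V\in\cQ$ are not collinear. This is because, on an affine line with invertible direction, $X\mapsto\det(X-V)$ is a polynomial of degree exactly $2$. Hence $Y_2$ and $Y_3$ are linearly independent, and no three points of $T$ are collinear.

For $Y\in\cQ$, consider the affine function
\[
f_Y(X)=\det(X-Y)-\det X=\det Y-\langle X,Y\rangle,
\]
where $\langle X,Y\rangle=x_{11}y_{22}+x_{22}y_{11}-x_{12}y_{21}-x_{21}y_{12}$. This bilinear form is nondegenerate. So $f_{Y_2}=f_{Y_3}=0$ defines an affine plane, and this plane contains $T$.

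Suppose that $Z$ has three neighbours in $T$. Then $Z\notin T$, and $f_Z$ vanishes at three non-collinear points of the plane, hence on all of it. Thus $Z$ is adjacent to every point of $T$. Now apply Lemma~\ref{l:common}(ii) to three fixed points of $T$.
\end{proof}

\subsection{Distributions with few rank-deficient differences}

\begin{proposition}\label{p:local}
Let $\xi=q^{1-m}$ and $q^{1/3}\le L\le q$. Let $\mu$ be a probability distribution on $\Mat$. Suppose that two independent samples $X,Y$ from $\mu$ satisfy
\[
\Pr[\rk(X-Y)<n]\le L\xi/13.
\]
Then some matrix has mass at least $\xi/(16L^3)$, or some clique of $\Bil_q(n,m)$ has mass at least $\xi/32$.
\end{proposition}

\begin{proof}
Put $\sigma=L\xi/13$, $a=\xi/(16L^3)$ and $b=\xi/32$. Suppose that all matrices have mass less than $a$ and all cliques have mass less than $b$. Let
\[
S=\bigl\{X:\ \mu\{Y:\rk(X-Y)<n\}\le2\sigma\bigr\},\qquad w=\mu(S).
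\]
By Markov's inequality, $w\ge1/2$. For $X\in S$, let $\Delta(X)$ be the total mass of the neighbours of $X$ in $S$. Put $\Delta=w^{-1}\sum_{X\in S}\mu(X)\Delta(X)$. We estimate $\Delta$ in two ways.

\emph{Lower bound.} For a nonzero row vector $v\in\F_q^n$, the product $vX$ takes at most $q^m$ values. By Cauchy--Schwarz, the pairs $(X,Y)\in S^2$ with $vX=vY$ have mass at least $w^2q^{-m}$. If $\rk(X-Y)=k$, the proportion of nonzero $v$ with $vX=vY$ is $(q^{n-k}-1)/(q^n-1)$. This is at most $q^{-k}$, and it is $0$ for $k=n$. Averaging over $v$ gives
\[
w^2q^{-m}\le wa+q^{-1}w\Delta+2q^{-2}w\sigma.
\]
Since $qa\le\xi/16$ and $\sigma/q\le\xi/13$, we obtain
\begin{equation}\label{eq:deg}
\Delta\ge\Bigl(\frac12-\frac1{16}-\frac2{13}\Bigr)\xi>0.28\,\xi.
\end{equation}

\emph{Upper bound.} Call $(X,Y_1,Y_2,Y_3,Y_4)\in S^5$ a \emph{good star} if
\begin{itemize}
\item every $Y_i$ is adjacent to $X$,
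\item $Y_1,Y_2,Y_3$ are pairwise at distance $2$, and
\item $Y_1,\dots,Y_4$ have at most two common neighbours.
\end{itemize}
Let $s$ be the mass of the good stars under $\mu^{\otimes5}$.

Fix $X\in S$ and choose $Y_1,\dots,Y_4$ in order among its neighbours in $S$. By Lemma~\ref{l:common}(i), the forbidden choices for $Y_2$ have mass at most $2b$, and those for $Y_3$ have mass at most $4b$. By Lemma~\ref{l:regulus}, those for $Y_4$ have mass at most $(q+1)a$. Each of these three numbers is at most $\xi/8$. By convexity and \eqref{eq:deg},
\[
s\ge\sum_{X\in S}\mu(X)\max\{\Delta(X)-\xi/8,\,0\}^4\ge w(\Delta-\xi/8)^4.
\]

Now choose $Y_1\in S$ first. Each of $Y_2,Y_3,Y_4$ is at distance at most $2<n$ from $Y_1$, so it ranges over a set of mass at most $2\sigma$. At most two choices then remain for $X$. Therefore
\[
s\le w(2\sigma)^3\cdot2a=w\,\xi^4/13^3.
\]
It follows that $\Delta\le(1/8+13^{-3/4})\xi<0.275\,\xi$, contradicting \eqref{eq:deg}.
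\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:upper}
Let $m\ge n\ge3$ and $\kappa\le q/20$. Put $L=\max\{q^{1/3},20\kappa\}$ and
\[
\Lambda=\max\Bigl\{(32q^{m-1})^{1/(n-1)},\ (16L^3q^{m-1})^{1/n}\Bigr\}.
\]
Then $\Aq\le\Lambda^{h+n}$. In particular, if $\kappa\le q^{1/3}/20$, then
\begin{equation}\label{eq:clean}
\Aq\le(32q^{m-1})^{(h+n)/(n-1)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi=q^{1-m}$ and $a=\xi/(16L^3)$. Note that $q^{1/3}\le L\le q$ and $h/t=\kappa\xi\le L\xi/20<1$.

Let $C$ be a code of minimum distance at least $d$. We maintain a non-empty subcode $C'$, a set $U\subseteq[t]$ and an integer $g\ge|U|$ such that
\begin{equation}\label{eq:inv}
|C|\le\Lambda^g|C'|,\qquad\sum_{i\in U}\bigl(n-\rk(X_i-Y_i)\bigr)\ge g\quad\text{for all }X,Y\in C'.
\end{equation}
Initially $C'=C$, $U=\emptyset$ and $g=0$.

Suppose that $|C'|\ge2$. Then $|U|\le g\le h<t$ by \eqref{eq:corank}. Let $X,Y$ be independent uniform elements of $C'$. When $X\ne Y$, at most $h-g$ indices $i\notin U$ have $\rk(X_i-Y_i)<n$. Hence some $i\notin U$ satisfies
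\[
\Pr[\rk(X_i-Y_i)<n]\le\frac{h-g}{t-|U|}+\frac1{|C'|}\le\frac ht+\frac1{|C'|}.
\]
Let $\mu$ be the distribution of $X_i$. If $|C'|\le1/a$, then some matrix has mass at least $a$. Otherwise, since $L^4\ge2^{4/3}>5/2$, the displayed probability is at most $(1/20+1/40)L\xi<L\xi/13$. In both cases the conclusion of Proposition~\ref{p:local} holds for $\mu$.

If a matrix has mass at least $a\ge\Lambda^{-n}$, keep the words of $C'$ whose $i$-th block equals it, and increase $g$ by $n$. Otherwise a clique has mass at least $\xi/32\ge\Lambda^{-(n-1)}$. Keep the words whose $i$-th block lies in that clique, and increase $g$ by $n-1$. In either case add $i$ to $U$. Then \eqref{eq:inv} still holds.

Each step increases $g$, and a step is taken only when $g\le h$. So the process ends with $|C'|=1$ and $g\le h+n$, which gives $|C|\le\Lambda^{h+n}$.

If $\kappa\le q^{1/3}/20$, then $L^3=q$. Since $m/n\le(m-1)/(n-1)$, the first term in the definition of $\Lambda$ is then the larger one, and \eqref{eq:clean} follows.
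\end{proof}

\begin{remark}
The same bound holds in any sum-rank-metric space that has $t$ blocks of size $n\times m$ and any further blocks, for minimum distance $N-h$, where $N$ is the largest possible sum-rank. Indeed, deleting the further blocks leaves a code of the same size with minimum distance at least $nt-h$.
\end{remark}

\section{A lower bound on the Schrijver-type SDP}\label{sec:lower}

We now construct a feasible solution of \eqref{eq:sdp}. It imitates a code whose differences have rank $0$, $1$ or $n$ in every block. To satisfy the constraints involving the zero word, we use only full-rank matrices. In this section we assume $200n\le\kappa\le q$, so that $q\ge600$.

\subsection{Restriction to full-rank matrices}

Let $\Omega$ be the set of matrices of rank $n$ in $\Mat$.

\begin{lemma}\label{l:feasible}
Let $B$ be an entrywise nonnegative, positive semidefinite matrix indexed by $\Omega^t$, with unit diagonal and all row sums equal to $s$. Suppose that $B_{X,Y}=0$ whenever $0<\srk(X-Y)<d$. Then $\SDP\ge1+s$.
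\end{lemma}

\begin{proof}
Let $c=s/|\Omega|^t$. Put $M_{\bfz,\bfz}=1$. For $X,Y\in\Omega^t$, put $M_{\bfz,X}=M_{X,\bfz}=c$ and $M_{X,Y}=cB_{X,Y}$. Let all other entries be $0$. Every word of $\Omega^t$ has sum-rank $nt\ge d$, so the linear constraints of \eqref{eq:sdp} hold.

The Schur complement of $M_{\bfz,\bfz}$, restricted to $\Omega^t$, is $c(B-cJ)$. This matrix annihilates the all-ones vector and agrees with $cB$ on its orthogonal complement. So $M$ is positive semidefinite, and its trace is $1+s$.
\end{proof}

Write $A_k'$ and $E_u'$ for the principal submatrices of $A_k$ and $E_u$ indexed by $\Omega$. The group $\mathrm{GL}_m(q)$ acts transitively on $\Omega$ by isometries, so $A_k'$ has a constant row sum $v_k$. Define the positive semidefinite matrices
\[
F_0=J/|\Omega|,\qquad F_u=(I-F_0)E_u'(I-F_0)\quad(1\le u\le n).
\]
We have $A_k'=v_kF_0+(I-F_0)A_k'(I-F_0)$ and $(I-F_0)E_0'=0$. Hence
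\begin{equation}\label{eq:decomp}
A_k'=v_kF_0+\sum_{u=1}^nP_k(u)F_u,\qquad\text{and in particular}\qquad I=\sum_{u=0}^nF_u.
\end{equation}
Put $\alpha_0=\beta_0=1$. For $u\ge1$, put $\alpha_u=P_n(u)/v_n$ and $\beta_u=P_1(u)/v_1$.

\begin{lemma}\label{l:est}
For $q\ge600$ we have
\begin{gather*}
|\alpha_1|\le1.01q^{-m},\qquad|\alpha_u|\le1.01q^{1-2m}\quad(2\le u\le n),\\
|\beta_n|\le1.01q^{-m},\qquad0.99q^{-u}\le\beta_u\le1.01q^{-u}\quad(1\le u\le n-1).
\end{gather*}
\end{lemma}

\begin{proof}
A union bound over the one-dimensional subspaces of $\F_q^n$ shows that the proportion of matrices outside $\Omega$ is at most $[n]_qq^{-m}<1/(q-1)$. So there are at most $|\Omega|/(q-2)$ of them. As $P_n(0)=|\Omega|$, this gives $v_n\ge\frac{q-3}{q-2}P_n(0)$.

Let $X\in\Omega$ and let $Z$ have rank one. Choose an $n\times n$ minor that is nonzero at $X$. Its value at $X+\lambda Z$ is an affine function of $\lambda\in\F_q$, so $X+\lambda Z\notin\Omega$ for at most one $\lambda$. Thus $\frac{q-2}{q-1}P_1(0)\le v_1\le P_1(0)$.

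By Lemma~\ref{l:eig}, $P_1(n)/P_1(0)=-1/(q^m-1)$, and for $1\le u\le n-1$,
\[
q^{-u}\Bigl(1-\frac2q\Bigr)\le\frac{[n-u]_q}{[n]_q}-q^{-m}\le\frac{P_1(u)}{P_1(0)}\le\frac{[n-u]_q}{[n]_q}\le q^{-u}.
\]
These estimates and the formula for $P_n(u)/P_n(0)$ give the claims.
\end{proof}

\subsection{A truncated tensor power}

Let $p=4q^{1-m}$ and $p'=16q^{1-2m}$, and consider the matrix polynomial
\[
G(z)=\frac{A_n'}{v_n}+pz^{n-1}\frac{A_1'}{v_1}+p'z^nI.
\]
By \eqref{eq:decomp},
\[
G(z)=\sum_{u=0}^ng_u(z)F_u,\qquad g_u(z)=\alpha_u+p\beta_uz^{n-1}+p'z^n.
\]
Let $\hat g_u$ be obtained from $g_u$ by taking absolute values of the coefficients. Put
\[
\ell=\frac h{n-1},\qquad y=\frac\kappa{5n},\qquad z_0=y^{1/(n-1)},
\]
so that $1<z_0\le\sqrt q$. Finally, let $\omega_0=0$, let $\omega_u=1$ for $1\le u\le n-1$, and let $\omega_n=n/(n-1)$.

\begin{lemma}\label{l:g}
We have $g_0(z_0)^t\le e^\ell$. For $1\le u\le n$,
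\[
g_u(1)>0,\qquad\hat g_u(z_0)\le(4y)^{\omega_u}g_u(1),\qquad\hat g_u(1)\le(6q^{-m})^{\omega_u}.
\]
\end{lemma}

\begin{proof}
Since $q\ge600$, we have $p'z_0\le q^{2-2m}$. Hence
\[
g_0(z_0)=1+y(p+p'z_0)\le1+5q^{1-m}y=1+\frac h{nt},
\]
and the first claim follows.

Let $1\le u\le n-1$. Lemma~\ref{l:est} gives $p\beta_u\ge3|\alpha_u|$, so $g_u(1)\ge\hat g_u(1)/2>0$. It also gives $p\beta_u\ge q^{2-2m}\ge p'z_0$. Therefore
\[
\hat g_u(z_0)\le y\bigl(\hat g_u(1)+p'z_0\bigr)\le2y\,\hat g_u(1)\le4y\,g_u(1).
\]
Moreover, $\hat g_u(1)\le5.05q^{-m}+p'\le6q^{-m}$.

For $u=n$ we have $|\alpha_n|+p|\beta_n|\le5.05q^{1-2m}\le p'/3$. So again $g_n(1)\ge\hat g_n(1)/2>0$, and
\[
\hat g_n(z_0)\le z_0^n\,\hat g_n(1)\le2y^{\omega_n}g_n(1).
\]
Since $m\ge3$, $q\ge600$ and $\omega_n\le3/2$, we also have
\[
\hat g_n(1)\le22q^{1-2m}\le q^{-3m/2}\le(6q^{-m})^{\omega_n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
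Let $m\ge n\ge3$ and $200n\le\kappa\le q$, and put $\eta=3/\ln(\kappa/n)$. Then
\[
\SDP\ge\frac12\Bigl(\frac{q^m}6\Bigr)^{(1-\eta)h/(n-1)}.
\]
\end{theorem}

\begin{proof}
For a polynomial $f$, let $[f]_{\le h}$ be the sum of its coefficients of degree at most $h$. Let $H=[G(z)^{\otimes t}]_{\le h}$, a symmetric matrix indexed by $\Omega^t$. The $(X,Y)$ entry of $G(z)^{\otimes t}$ is a nonnegative multiple of $z^{nt-\srk(X-Y)}$. So $H$ is entrywise nonnegative, and $H_{X,Y}=0$ whenever $\srk(X-Y)<d$. This includes the diagonal.

For $\bfu\in\{0,\dots,n\}^t$, let $F_\bfu=F_{u_1}\otimes\dots\otimes F_{u_t}$. These matrices are positive semidefinite and sum to $I$. Furthermore,
\[
H=\sum_\bfu\tau_\bfu F_\bfu,\qquad\tau_\bfu=\Bigl[\prod_{i=1}^tg_{u_i}(z)\Bigr]_{\le h}.
\]
Since $F_u$ annihilates the all-ones vector for $u\ge1$, every row of $H$ has sum $\tau_\bfz$.

We first bound $\tau_\bfz$. Let $Z=g_0(1)\ge1$. Then $(g_0(z)/Z)^t$ is the probability generating function of a nonnegative random variable. Its mean is at most
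\[
t\bigl((n-1)p+np'\bigr)\le5ntq^{1-m}=5nh/\kappa\le h/2.
\]
Markov's inequality gives $\tau_\bfz\ge Z^t/2$.

Next we show that, for every $\bfu$,
\begin{equation}\label{eq:neg}
\tau_\bfu\ge-\lambda,\qquad\text{where }\lambda=Z^t(6q^{-m})^{(1-\eta)\ell}.
\end{equation}
Let $W=\sum_i\omega_{u_i}$. If $W\ge(1-\eta)\ell$, then Lemma~\ref{l:g} gives
\[
|\tau_\bfu|\le\prod_i\hat g_{u_i}(1)\le Z^t(6q^{-m})^W\le\lambda.
\]
Suppose instead that $W<(1-\eta)\ell$. We bound the terms of degree greater than $h$ by evaluating at $z_0>1$. By Lemma~\ref{l:g},
\[
\Bigl|\tau_\bfu-\prod_ig_{u_i}(1)\Bigr|\le z_0^{-h}\prod_i\hat g_{u_i}(z_0)\le y^{-\ell}e^\ell(4y)^W\prod_ig_{u_i}(1).
\]
The factor $y^{-\ell}e^\ell(4y)^W$ is at most $\bigl(4e(4y)^{-\eta}\bigr)^\ell$. This is at most $1$, because
\[
\eta\ln(4y)=\frac{3\ln(0.8\,\kappa/n)}{\ln(\kappa/n)}\ge\frac{3\ln160}{\ln200}>\ln(4e).
\]
Hence $\tau_\bfu\ge0$ in this case, and \eqref{eq:neg} is proved.

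It follows that $B=I+H/\lambda=\sum_\bfu(1+\tau_\bfu/\lambda)F_\bfu$ is positive semidefinite. It satisfies the hypotheses of Lemma~\ref{l:feasible} with $s=1+\tau_\bfz/\lambda\ge Z^t/(2\lambda)$, which gives the stated bound.
\end{proof}

\section{Comparison of the bounds}\label{sec:comp}

We now combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, and then test the new bound against a construction.

\subsection{A power saving over the SDP bound}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $m\ge n\ge3$, $1/3\le\gamma<1$ and $\varepsilon>0$. There is a constant $c=c(n,m,\gamma,\varepsilon)$ such that, for all $q,t,d$ with $h\ge c$ and $c\le\kappa\le q^\gamma$,
\[
\Aq\le\SDP^{\rho+\varepsilon},\qquad
\rho=\max\Bigl\{1-\frac1m,\ \frac{(n-1)(m-1+3\gamma)}{nm}\Bigr\}.
\]
Here $\rho=1-1/m$ for $\gamma=1/3$, and $\rho<1$ for every $\gamma\le2/3$.
\end{theorem}

\begin{proof}
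The hypotheses imply that $h$, $\kappa$ and $q$ are all at least $c$. For large $c$ we have $200n\le\kappa\le q/20$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} both apply, with $L\le20q^\gamma$. They give
\begin{align*}
\log_q\Aq&\le(1+o(1))\,h\max\Bigl\{\frac{m-1}{n-1},\ \frac{m-1+3\gamma}n\Bigr\},\\
\log_q\SDP&\ge(1-o(1))\,h\,\frac m{n-1},
\end{align*}
where the error terms tend to $0$ uniformly as $c\to\infty$. Dividing proves the inequality.

For $\gamma=1/3$, the second term in $\rho$ equals $1-1/n\le1-1/m$. For $\gamma\le2/3$, it is at most $(n-1)(m+1)/(nm)<1$.
\end{proof}

Now fix $q,n,m$ and $\delta\in(0,1)$, and let $t\to\infty$ with $d=\lceil\delta nt\rceil$. Define
\[
R(\delta)=\limsup_{t\to\infty}\frac{\log_q\Aq}{nmt},\qquad
R_{\mathrm{SDP}}(\delta)=\liminf_{t\to\infty}\frac{\log_q\SDP}{nmt}.
\]

\begin{corollary}\label{cor:rate}
Let $m\ge n\ge3$. Suppose that $\kappa_\delta=(1-\delta)nq^{m-1}$ satisfies $200n<\kappa_\delta\le q^{1/3}/20$. Then
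\begin{align*}
R(\delta)&\le\frac{m-1+\log_q32}{m(n-1)}\,(1-\delta),\\
R_{\mathrm{SDP}}(\delta)&\ge\Bigl(1-\frac3{\ln(\kappa_\delta/n)}\Bigr)\frac{m-\log_q6}{m(n-1)}\,(1-\delta).
\end{align*}
In particular, for every $\varepsilon>0$ and all sufficiently large $q$, there is an interval of values of $\delta$ on which $R_{\mathrm{SDP}}(\delta)>0$ and $R(\delta)\le(1-1/m+\varepsilon)R_{\mathrm{SDP}}(\delta)$.
\end{corollary}

\begin{proof}
Here $h=\lfloor(1-\delta)nt\rfloor$, so $\kappa\le\kappa_\delta$ and $\kappa\to\kappa_\delta$. Apply \eqref{eq:clean} and Theorem~\ref{thm:lower}. For the last claim, take $q^{1/4}\le\kappa_\delta\le q^{1/3}/20$.
\end{proof}

\begin{remark}
The constants have not been optimized. For $n=m=3$ and $\kappa_\delta=q^{1/3}/20$, the corollary gives $R(\delta)<R_{\mathrm{SDP}}(\delta)$ for all $q\ge2^{64}$. As $q\to\infty$, our upper bound on the rate is asymptotic to $(1-\delta)/3$. The SDP and LP bounds give at best $(1/2-o(1))(1-\delta)$, and the Singleton bound gives $1-\delta$.
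\end{remark}

\subsection{Sharpness for square blocks}

\begin{corollary}\label{cor:sharp}
Let $m=n\ge3$ and $20hq^{n-4/3}\le t\le q^n$. Then
\[
q^{h+1}\le q^{n\lfloor h/n\rfloor+n}\le\Aq\le(6q)^{h+n}.
\]
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:clean}, since $\kappa\le q^{1/3}/20$ and $32^{1/(n-1)}<6$.

For the lower bound, take a Reed--Solomon code over $\F_{q^n}$ of length $t$ and dimension $\lfloor h/n\rfloor+1$. Replace each symbol by the matrix of multiplication by that symbol in a fixed $\F_q$-basis. Distinct symbols give matrices at rank distance $n$. So the minimum sum-rank distance is $n(t-\lfloor h/n\rfloor)\ge d$.
\end{proof}

Thus, in this range, $\Aq=\Theta(q^{h+n})$ for every fixed $h$ divisible by $n$. For example, take $3\times3$ blocks, $t=\lceil180q^{5/3}\rceil$ and $d=3t-9$. Then $\eta=O(1/\ln q)$ in Theorem~\ref{thm:lower}. As $q\to\infty$, the largest code has size $\Theta(q^{12})$, while $\SDP$ is at least a positive constant times $q^{27/2}$.

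\section{Concluding remarks}\label{sec:end}

For blocks with at least three rows and columns, over large fields and in a range of large distances, shortening along cliques improves the bound of \cite{AKPZ} by a power. In the range of Corollary~\ref{cor:sharp} it determines the leading term of the exponent of the optimal size.

The comparison does not cover small fields, and it does not improve the small numerical instances tabulated in \cite{AKPZ}. Blocks with two rows are also excluded, since Proposition~\ref{p:local} uses that a difference of rank $2$ is not of full rank. For $m>n$, and for fixed $q$ with $t\to\infty$, we have no construction matching \eqref{eq:clean}. Finally, Theorem~\ref{thm:lower} concerns the program \eqref{eq:sdp} and the bounds weaker than it. We do not know whether adding all the constraints of \cite{S05}, or passing to four points, recovers the saving obtained here.

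\end{document}
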